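# Infinite Mixtures of Generalized Hyperbolic Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite mixtures of generalized hyperbolic distributions are identifiable. We determine what infinite mixtures identify, in any dimension, when the parameters range over a compact set. The index parameter acts as a label: the density of any mixture, discrete or not, determines the contribution of each index modulo one. For countable mixtures, we characterize all identifiable subpopulations. It follows that countable mixtures with component-specific indices, or with a common positive concentration parameter, are identifiable whatever their weights, even though location, scale and skewness are free. The posterior therefore recovers almost every mixing distribution under Dirichlet, Pitman–Yor and all other species sampling priors with a diffuse law for the index. Overlapping nonparametric clusters with distinct indices can be estimated at a polynomial rate. Without restrictions on the components, identifiability depends on the decay of the weights, and we find the exact threshold on the line.

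## 1 Introduction

A random vector follows a mixture model if its density has the form
$$f_P(x)=\int f_\theta(x)\,P(d\theta),$$
where the $f_\theta$ are component densities and $P$ is a mixing distribution. When $P=\sum_g\pi_g\delta_{\theta_g}$, the components are commonly read as clusters. This reading requires the class of admissible $P$ to be *identifiable*, meaning that $P\mapsto f_P$ is injective on it. For finite mixtures the question is well understood (Yakowitz and Spragins, 1968; Holzmann et al., 2006). Infinite mixtures arise when the number of clusters is unbounded, as under nonparametric priors. They also arise when each cluster is itself a mixture of unspecified size (cf. Hennig, 2010; Malsiner-Walli et al., 2017).

Once both location and scale vary, unrestricted infinite mixtures are typically not identifiable (Teicher, 1960). Le et al. (2026) trace this failure to differential equations satisfied by the kernel in its parameters. The theory of recovering an infinite mixing distribution has accordingly centred on a common scale (Nguyen, 2013; Bariletto et al., 2026). Nguyen and Nguyen (2026) characterize the compact supports on which univariate Gaussian location-scale mixtures are identifiable. These supports have empty interior, whereas the atoms drawn by the usual priors are dense in an open set. For clusters that are themselves mixtures, identifiability has been obtained under separation conditions (Aragam et al., 2020). Even then, Gaussian components can require superpolynomially many observations (Tai and Aragam, 2023).

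Browne and McNicholas (2015) prove identifiability of finite generalized hyperbolic mixtures by dividing the family into sets with disjoint linear spans. They leave the passage from finite additivity to $\sigma$-additivity for future research. We carry out that passage and find the finest division that survives it. The division is fine enough that countable mixtures with randomly drawn components are almost surely identifiable, with no condition on their weights. The reason is a continuation formula for the Bessel function, which turns any linear relation among components into a second relation with coefficients multiplied by $e^{-2\pi i\lambda}$, where $\lambda$ is the index.

The identifiability results are stated in Section 2, and their consequences for estimation are derived in Section 3. Examples (Section 4) and a discussion (Section 5) follow. The longer proofs are in the appendices.

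## 2 Methodology

### 2.1 Generalized Hyperbolic Distribution

Let $X=\mu+W\beta+\sqrt W\,U$, where $U\sim\mathcal N_p(0,\Sigma)$ with $\Sigma$ positive definite, and $W$ is independent of $U$ with density
$$\frac{w^{\lambda-1}e^{-(1/w+\psi w)/2}}{Z(\lambda,\psi)},\qquad Z(\lambda,y)=2y^{-\lambda/2}K_\lambda(\sqrt y).$$
Write $f_\theta$ for the density of $X$, where $\theta=(\lambda,\psi,\mu,\beta,\Sigma)$. The parameter space $\Theta$ consists of all $\theta$ with $\psi>0$, or with $\psi=0$ and $\lambda<0$.

The case $\psi>0$ is the family of Browne and McNicholas (2015), with their concentration parameter $\omega=\sqrt\psi$ and with $\beta$ and $\Sigma$ rescaled by $\omega$. The case $\psi=0$, where $Z$ is defined by continuity, gives the $t$ and skew-$t$ distributions with $-2\lambda$ degrees of freedom. For $t\in i\mathbb R^p$,
$$M_\theta(t):=\mathbb E\,e^{t'X}=e^{t'\mu}\,\frac{Z(\lambda,\psi-2\beta't-t'\Sigma t)}{Z(\lambda,\psi)}.\tag{1}$$

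**All measures on $\Theta$ are assumed to have compact support.** For a finite signed or complex measure $\nu$, put $f_\nu=\int f_\theta\,d\nu$ and $M_\nu=\int M_\theta\,d\nu$. Let $\mathcal D$ be the set of probability measures $\sum_g\pi_g\delta_{\theta_g}$ with finitely or countably many atoms. The atoms may be dense in an open set.

### 2.2 Tail Classes

**Definition 2.1.** The *tail set* of $\theta$ is
$$\mathcal T(\theta)=\{t\in\mathbb R^p:\ t'\Sigma t+2\beta't\le\psi\}.$$
Two parameters belong to the same *tail class* if they have the same tail set and their indices differ by an integer.

*Remark 1.* The tail set is the closure of the set on which the moment generating function is finite. If $(\psi,\beta)\ne0$, it is a solid ellipsoid. The tail class of $\theta$ is then the union, over admissible integers $n$, of the *sheets*
$$\{(\lambda+n,\ \sigma^2\psi,\ \mu,\ \sigma^2\beta,\ \sigma^2\Sigma):\ \mu\in\mathbb R^p,\ \sigma>0\}.\tag{2}$$
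If $(\psi,\beta)=0$, the tail set is $\{0\}$, and the class consists of all $t$ distributions with index in $\lambda+\mathbb Z$.

### 2.3 Identifiability

The first theorem does not require the mixing distributions to be discrete.

**Theorem 2.1.** *Let $P$ and $Q$ be probability measures on $\Theta$.*

*(a) If $f_P=f_Q$, then for every Borel set $B\subset\mathbb R$ with $B+1=B$,*
$$\int_{\{\lambda\in B\}}f_\theta\,dP=\int_{\{\lambda\in B\}}f_\theta\,dQ.$$

*(b) Let $\mathcal K\subset\{\psi>0\}$ be compact, and let $\tau$ be a trigonometric polynomial of period one. There are $C,\kappa>0$, with $\kappa$ depending only on $\mathcal K$ and the degree of $\tau$, such that for all $P,Q$ on $\mathcal K$,*
$$\Big\|\int\tau(\lambda)f_\theta\,d(P-Q)\Big\|_1\le C\,\|f_P-f_Q\|_1^{\kappa}.$$

*Proof.* See Appendix A. ∎

For countable mixtures, the identifiable subpopulations can be described completely.

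**Theorem 2.2.** *For a set $\mathcal A\subset\Theta$, the following are equivalent.*

*(a) On $\mathcal D$, the density $f_P$ determines $P(\mathcal A)$.*

*(b) On $\mathcal D$, the density $f_P$ determines $\sum_{\theta_g\in\mathcal A}\pi_gf_{\theta_g}$.*

*(c) $\mathcal A$ is a union of tail classes.*

*Proof.* See Appendices B.1 and B.3. ∎

**Definition 2.2.** Let $\mathcal D_0$ be the set of $P\in\mathcal D$ whose atoms in any one tail class have only finitely many distinct matrices $\Sigma$.

**Theorem 2.3.** *The class $\mathcal D_0$ is identifiable.*

*Proof.* See Appendix B.2. ∎

*Remark 2.* The class $\mathcal D_0$ contains all finite mixtures. With arbitrary weights, it also contains every countable mixture whose components have

- distinct indices modulo one, or
- distinct tail sets, or
- a common concentration $\omega>0$, known or not.

In the last case, the tail set and $\omega$ together determine $\Sigma$.

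Outside $\mathcal D_0$, the weights matter.

**Definition 2.3.** Let $\gamma$ be a positive nondecreasing sequence with $\gamma(g)/\log g\to\infty$. Let $\mathcal D_\gamma$ be the set of $P\in\mathcal D$ whose weights, in decreasing order, satisfy $\pi_g=O(e^{-\gamma(g)})$.

**Theorem 2.4.** *(a) If $\sum_g\gamma(g)g^{-2}=\infty$, then $\mathcal D_\gamma$ is identifiable.*

*(b) If $\sum_g\gamma(g)g^{-1-1/p}<\infty$, then two members of $\mathcal D_\gamma$ with no common atom have the same density. Their atoms can be taken in the sheet of any given $\theta$, arbitrarily close to $\theta$.*

*In particular, for $p=1$, the class $\mathcal D_\gamma$ is identifiable if and only if $\sum_g\gamma(g)g^{-2}=\infty$.*

*Proof.* See Appendix C. ∎

### 2.4 Comments

For $p=1$, fixing the tail set gives the sets that Browne and McNicholas (2015) prove to be disjoint. Theorem 2.2 shows that this disjointness is $\sigma$-additive, that each set divides further by the index modulo one, and that no further division is possible.

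For univariate Cauchy components, Theorem 2.4 amounts to the uniqueness theorem of Sibilev (1995) for the series $\sum_g a_g/(z-z_g)$ studied by Wolff (1921). The form of the threshold is therefore his, although our proof does not use his theorem. Lemma B.2 below is a quantitative relative of the representations by sums of Poisson kernels in Bonsall (1987).

## 3 Parameter Estimation

Let $X_1,X_2,\dots$ be independent with density $f_P$.

### 3.1 Bayesian Estimation

**Theorem 3.1.** *Let the prior be the law of $\sum_g\pi_g\delta_{\theta_g}$, where the $\theta_g$ are independent with a compactly supported law $H$. Suppose that either*

*(i) $H$ gives mass zero to every tail class, and the law of the weights is arbitrary; or*

*(ii) the prior is a Dirichlet process.*

*Then, for prior-almost every $P$, the posterior probability of each weak neighbourhood of $P$ tends to one almost surely. Moreover, for $i\neq j$, the posterior probability that $X_i$ and $X_j$ come from the same component tends to*
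$$\sum_\theta P(\{\theta\})^2\,\frac{f_\theta(X_i)f_\theta(X_j)}{f_P(X_i)f_P(X_j)},$$
*its value when $P$ is known.*

*Proof.* Under (i), the atoms almost surely lie in distinct tail classes, so $P\in\mathcal D_0$. Under (ii), stick-breaking and the law of large numbers show that the weights decay geometrically. Hence $P\in\mathcal D_\gamma$ with $\gamma(g)=g/\log(g+2)$.

In both cases the prior is carried by a Borel set on which $P\mapsto f_P$ is injective. By Doob's theorem (see Ghosal and van der Vaart, 2017, Chapter 6), $P$ is then almost surely a measurable function of $(X_1,X_2,\dots)$. Both assertions follow by martingale convergence. ∎

Condition (i) holds whenever $\lambda$ has no atoms under $H$. It covers priors with polynomially decaying weights, such as the Pitman–Yor process. Miller (2022) uses Doob's theorem in the same way for finite mixtures.

### 3.2 Estimation of Every Component

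The next two results have no exceptional null set of mixing distributions. Let $P$ be supported in a known compact set $\mathcal K$. Let $\tilde f_n$ be a density estimator such that, almost surely, $\|\tilde f_n-f_P\|_1\le n^{-a}$ for all large $n$, where $a>0$ depends only on $\mathcal K$. A kernel estimator suffices, because mixtures on $\mathcal K$ have uniformly bounded derivatives and a uniformly bounded moment of some positive order. Put
$$\mathcal C_n=\{Q\text{ a probability measure on }\mathcal K:\ \|f_Q-\tilde f_n\|_1\le n^{-a}\}.$$
The map $Q\mapsto f_Q$ is continuous from the weak topology to $L^1$. Thus $\mathcal C_n$ is compact, and it eventually contains $P$.

**Theorem 3.2.** *Suppose that the atoms of $P=\sum_g\pi_g\delta_{\theta_g}$ have distinct indices modulo one. Let $\hat P_n$ maximize $S(Q)=\sum_\theta Q(\{\theta\})^2$ over $\mathcal C_n$. Then, almost surely, $\hat P_n\to P$ weakly. For every $g$, the estimate $\hat P_n$ has an atom whose position tends to $\theta_g$ and whose weight tends to $\pi_g$.*

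*Proof.* Because $S(Q)$ is the $Q\otimes Q$ measure of the diagonal, $S$ is upper semicontinuous. So a maximizer exists, and every limit point $Q$ of $\hat P_n$ satisfies $f_Q=f_P$ and $S(Q)\ge S(P)$.

Let $Q_g$ be the restriction of $Q$ to $\{\lambda\in\lambda_g+\mathbb Z\}$. By Theorem 2.1(a), $f_{Q_g}=\pi_gf_{\theta_g}$. Hence $Q_g$ has mass $\pi_g$, and
$$S(Q)=\sum_gS(Q_g)\le\sum_g\pi_g^2=S(P).$$
Equality forces each $Q_g$ to be a point mass, which lies at $\theta_g$ by Theorem 2.3. Thus $Q=P$.

Now let $B$ be a ball about $\theta_g$ with $P(\partial B)=0$. Upper semicontinuity on the complement of $B$, together with $S(\hat P_n)\ge S(P)$, gives $\liminf S(\hat P_n|_B)\ge\pi_g^2$. The largest weight of $\hat P_n$ in $B$ therefore lies between $\pi_g^2/P(B)-o(1)$ and $P(B)+o(1)$. Shrinking $B$ completes the proof. ∎

The last step is the standard link between $S$ and the convergence of atoms (cf. Ethier and Kurtz, 1994).

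### 3.3 Clusters That Are Themselves Mixtures

Suppose that $f_P=\sum_{g=1}^G\pi_gf_g$ with all $\pi_g>0$, where $f_g$ is an arbitrary mixture, discrete or continuous, of components with index $\lambda_g$. As $\mathcal K$ grows, such $f_g$ approximate any density in $L^1$. The clusters may overlap to any extent.

**Theorem 3.3.** *Let $\mathcal K\subset\{\psi>0\}$, and let $\lambda_1,\dots,\lambda_G$ be distinct modulo one. Let $\hat P_n$ be a member of $\mathcal C_n$ with the fewest distinct indices modulo one, and group its components by these values. Almost surely, there are exactly $G$ groups for all large $n$. After relabelling, their weights and densities satisfy*
$$|\hat\pi_g-\pi_g|+\|\hat f_g-f_g\|_1=O(n^{-c}),$$
*where $c>0$ depends only on $\mathcal K$ and $G$.*

*Proof.* For large $n$, there are at most $G$ groups, and $\|f_{\hat P_n}-f_P\|_1\le2n^{-a}$. Put
$$\tau_0(\lambda)=\prod_h\sin^2\pi(\lambda-\lambda_h),\qquad \tau_g(\lambda)=\prod_{h\ne g}\frac{\sin^2\pi(\lambda-\lambda_h)}{\sin^2\pi(\lambda_g-\lambda_h)}.$$
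By Theorem 2.1(b), both $\int\tau_0\,d\hat P_n$ and $\|\int\tau_gf_\theta\,d\hat P_n-\pi_gf_g\|_1$ are $O(n^{-a\kappa})$.

Choose disjoint periodic open neighbourhoods $B_g$ of the sets $\lambda_g+\mathbb Z$. Then $|1_{B_g}-\tau_g|\le C\sqrt{\tau_0}$, so the Cauchy–Schwarz inequality gives
$$\Big\|\int_{\{\lambda\in B_g\}}f_\theta\,d\hat P_n-\pi_gf_g\Big\|_1=O(n^{-a\kappa/2}).$$
Each $B_g$ therefore contains at least one group, hence exactly one, and the bounds follow. ∎

## 4 Examples

**Degrees of freedom.** By Theorem 2.4(b), two $t$ mixtures with the same fixed degrees of freedom can have equal densities and no common component. Their weights can decay faster than any power. By Theorem 2.3, this cannot occur, for any weights, among mixtures in which no two degrees of freedom differ by an even integer. Giving each component its own index thus restores identifiability.

**Unbounded indices.** Let $\psi,h>0$. The identity $e^{-\psi w/2}=e^{-(\psi+2h)w/2}\sum_j(hw)^j/j!$ gives
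$$f_{(\lambda,\psi,\mu,\beta,\Sigma)}=\sum_{j\ge0}\frac{h^jZ(\lambda+j,\psi+2h)}{j!\,Z(\lambda,\psi)}\,f_{(\lambda+j,\psi+2h,\mu,\beta,\Sigma)}.$$
The weights decay geometrically, and the two sides have different tail sets. Compactness therefore cannot simply be dropped from Theorems 2.2–2.4.

**The variance-gamma limit.** For $a,b>0$, the function $(a-t)^{-1}+(b+t)^{-1}$ is a positive multiple of an asymmetric Laplace moment generating function. Its sum over $(a,b)$ and $(a',b')$ equals its sum over $(a,b')$ and $(a',b)$. On the line, this limit must therefore be excluded even for finite mixtures.

## 5 Discussion

The index parameter was promoted by Browne and McNicholas (2015) as a source of flexibility. It is also a source of identifiability. The differential equations that obstruct identification act within tail classes, and countable mixtures admit no relations between different classes. Components drawn from a continuous distribution on $\Theta$ never share a class.

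Several questions remain. For $p\ge2$, Theorem 2.4 leaves a gap between $\gamma(g)\approx g^{1/p}$ and $\gamma(g)\approx g$. Theorems 3.1 and 3.2 give no rates, and the exponent in Theorem 3.3 may be very small. The estimators in Section 3 come without efficient algorithms. Finally, all the results rest on analytic continuation and assume that the component family is correctly specified.

## Appendix A: Proof of Theorem 2.1

In the appendices, $C$ and $c$ denote positive constants that may change from line to line. The proof has three parts.

**Part I: continuation of the transform.** For a unit vector $e$, the variable $e'X$ has parameter $\theta^e=(\lambda,\psi,e'\mu,e'\beta,e'\Sigma e)$. As $\theta$ ranges over a compact set and $e$ over the sphere, $\theta^e$ stays in a compact set. We therefore begin with $p=1$.

Write $\Sigma=\sigma^2$ and $\mathcal T(\theta)=[l,r]$, where $l\le0\le r$. Then (1) becomes
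$$M_\theta(t)=c(\theta)\,e^{\mu t}(\sigma/s)^\lambda K_\lambda(\sigma s),\qquad s=\sqrt{(r-t)(t-l)},\tag{3}$$
with $c(\theta)$ positive and continuous. With the principal root, (3) is holomorphic off $(-\infty,l]\cup[r,\infty)$. Hence $f_\nu=0$ if and only if $M_\nu$ vanishes on both the upper and lower half-planes.

Put $t_0=(l+r)/2$ and $\alpha=(r-l)/2$, so that $s^2=\alpha^2-(t-t_0)^2$. From $2(\operatorname{Re}s)^2=|s^2|+\operatorname{Re}s^2$ we get $\operatorname{Re}s\ge|\operatorname{Im}t|$. Fix $R$ with $R/2\ge1+\max(r,|l|)$ throughout the compact set. For bounded $\lambda$, we have $|K_\lambda(z)|\le Ce^{-\operatorname{Re}z}$ when $\operatorname{Re}z\ge0$ and $|z|\ge c$. Therefore
$$|M_\theta(t)|\le Ce^{C|\operatorname{Re}t|-c|\operatorname{Im}t|},\qquad |t|\ge R/2,\ t\notin\mathbb R.\tag{4}$$

**Lemma A.1.** *If $M_\nu$ extends holomorphically across $(R/2,\infty)$, then $f_\nu=0$.*

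*Proof.* By (4), $F(t)=e^{-Ct}M_\nu(t)$ is bounded and holomorphic on $\operatorname{Re}t\ge R$, and
$$\int\frac{\log|F(R+iy)|}{1+y^2}\,dy=-\infty.$$
A bounded holomorphic function on a half-plane with this property vanishes identically. ∎

For nonreal $t$ with $|t|>R/2$, let $\widetilde M_\theta(t)$ be the value obtained by continuing $M_\theta$ anticlockwise to $t$ from the opposite half-plane. At either crossing of the real axis, $\arg s$ increases through $\pi/2$. The continuation thus replaces the principal root $s$ by $se^{i\pi}$. Now
$$K_\lambda(ze^{i\pi})=e^{-i\pi\lambda}K_\lambda(z)-i\pi I_\lambda(z)$$
(Watson, 1944, Section 3.71), and so
$$e^{-2\pi i\lambda}M_\theta=\widetilde M_\theta+E_\theta,\qquad E_\theta(t)=i\pi e^{-i\pi\lambda}c(\theta)e^{\mu t}(\sigma/s)^\lambda I_\lambda(\sigma s).\tag{5}$$
Because $z^{-\lambda}I_\lambda(z)$ is entire in $z^2$, the function $E_\theta$ is entire, and $|E_\theta(t)|\le Ce^{C|t|}$. Write $\nu_m=e^{-2\pi im\lambda}\nu$. Integrating (5) gives
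$$M_{\nu_1}=\widetilde M_\nu+E_\nu.\tag{6}$$

**Part II: proof of (a).** Let $\nu$ be a complex measure with $f_\nu=0$. Then $\widetilde M_\nu=0$, so $M_{\nu_1}$ extends to an entire function by (6). Lemma A.1 gives $f_{\nu_1}=0$. Applying this to every projection gives the same conclusion for all $p$.

Take $\nu=P-Q$. Iteration gives $f_{\nu_m}=0$ for $m\ge0$, and conjugation gives the same for $m<0$. For each $x$, the image of $f_\theta(x)\nu(d\theta)$ under $\theta\mapsto\lambda \bmod 1$ thus has all its Fourier coefficients equal to zero. This image vanishes, which is (a).

**Part III: proof of (b).** Let $p=1$, and let $\nu$ be a complex measure on $\mathcal K$ of total variation at most two. Put $\epsilon=\sup_y|M_\nu(iy)|$. We claim that
$$\sup_y|M_{\nu_1}(iy)|\le C\epsilon^{c}.\tag{7}$$
We may assume that $\epsilon$ is small and positive.

For $y\ge R$, consider the continuation of $M_\nu$ from the lower half-plane to
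$$\{y/2<|t|<2y,\ -\pi/2<\arg t<\pi\}.$$
It is bounded by $Ce^{Cy}$, by (4) and (5), and by $\epsilon$ on the side $\arg t=-\pi/2$. The harmonic measure $\kappa_0$ of this side at $iy$ does not depend on $y$. The two-constants theorem, and the same argument for $y\le-R$, give
$$|\widetilde M_\nu(iy)|\le C\epsilon^{\kappa_0}e^{C|y|},\qquad|y|\ge R.$$
Take $T$ to be a sufficiently small multiple of $\log(1/\epsilon)$. Using (4) and (6), there is a $c_0>0$ such that
$$|\widetilde M_\nu(iy)|\le Ce^{-c_0T}\quad(R\le|y|\le T),\qquad |E_\nu(iy)|\le Ce^{-c_0|y|}\quad(|y|\le T).$$

On the half-disc $\{|t|<T,\ \operatorname{Re}t>0\}$, the function
$$\log|E_\nu(t)|-\frac{2c_0}{\pi}\operatorname{Re}\{t\log(t/T)\}$$
is subharmonic. It is at most $C$ on the diameter and at most $CT$ on the arc. At $t=x+iy$ with $|t|\le T/2$, the harmonic measure of the arc is at most $Cx/T$. Hence
$$\log|E_\nu(t)|\le C+Cx-\frac{2c_0}{\pi}\{x\log(T/|t|)+y\arg t\}.$$
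For a small fixed $\eta>0$, the right-hand side is at most $C-cT$ when $|t|=\eta T$. The left half-disc is treated in the same way. By the maximum principle, $|E_\nu|\le C\epsilon^c$ on $|t|\le\eta T$.

By (6), the bound in (7) now holds for $R\le|y|\le\eta T$. For $|y|\ge\eta T$, it follows from (4). Because $\psi>0$ on $\mathcal K$, the function $M_{\nu_1}$ is holomorphic and uniformly bounded in a fixed strip about the imaginary axis. The two-constants theorem then carries the bound from $R\le y\le R+1$ to $|y|\le R$. This proves (7).

For general $p$ and $m\ge0$, apply (7) $m$ times to each projection of $\nu=P-Q$. The Fourier transform of $f_{\nu_m}$ is then bounded by $\min\{\epsilon',Ce^{-c|\xi|}\}$, where $\epsilon'=C_m\|f_\nu\|_1^{c^m}$. Fourier inversion gives $\|f_{\nu_m}\|_\infty\le C\sqrt{\epsilon'}$. The components have uniformly exponential tails, so $\|f_{\nu_m}\|_1\le C(\epsilon')^{1/3}$. Conjugation and linearity give (b). ∎

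## Appendix B: Proof of Theorems 2.2 and 2.3

Call $\nu=\sum_ga_g\delta_{\theta_g}$ a *null series* if the $a_g$ are real and absolutely summable, the $\theta_g$ are distinct points of a compact set, and $f_\nu=0$.

For almost every $e$, the projected parameters $\theta_g^e$ are distinct. Moreover,
$$\mathcal T(\theta^e)=\{x\in\mathbb R:xe\in\mathcal T(\theta)\},$$
and this interval corresponds bijectively to the pair $(e'\beta,\psi)/e'\Sigma e$, which is rational in $e$. So, for almost every $e$, two atoms have the same projected tail set if and only if they have the same tail set.

### B.1 Splitting a Null Series

**Lemma B.1.** *The restriction of a null series to any tail class is a null series.*

*Proof.* It suffices to treat $p=1$. Indeed, the Fourier transform of each restricted series then vanishes on almost every line through the origin, and hence everywhere. The positive and negative parts of a null series have equal mass, so Theorem 2.1(a) applies. We may therefore assume that all indices lie in $\{\lambda_0,\lambda_0-1,\dots,\lambda_0-J\}$.

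Put $\varphi_a(\zeta)=\zeta^a\log\zeta$ if $a$ is a nonnegative integer, and $\varphi_a(\zeta)=\zeta^a$ otherwise. At $t=r-\zeta$ we have $s^2=\zeta(r-l-\zeta)$. If $r>0$, the series for $K_\lambda$ at the origin therefore gives
$$M_\theta(r-\zeta)=h_\theta(\zeta)+\sum_{n\ge0}b_n(\theta)\,\varphi_{n-\lambda_0}(\zeta).\tag{8}$$
Here $h_\theta(\zeta)$ and $\sum_nb_n(\theta)\zeta^n$ are holomorphic for $|\zeta|<r$. For each $r_0>0$, both are bounded on $|\zeta|\le r_0/2$, uniformly over atoms with $r\ge r_0$.

Group the atoms by their right endpoints, setting
$$M_\rho=\sum_{r_g=\rho}a_gM_{\theta_g},\qquad B_n(\rho)=\sum_{r_g=\rho}a_gb_n(\theta_g),\qquad w_\rho=\sum_{r_g=\rho}|a_g|.$$
We show by induction on $n$ that $B_n(\rho)=0$ for every $\rho>0$.

Assume this for all smaller $n$, and fix $\rho_0>0$. Choose an integer $m\ge0$ with $k:=m+\lambda_0-n>1$. Let $t=\rho_0+iy$, where $0<y<\rho_0/10$. If $|\rho-\rho_0|\le\rho_0/10$, then (8) and the induction hypothesis give
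$$M_\rho^{(m)}(t)=c_{n,m}B_n(\rho)(\rho-t)^{-k}+O\big(w_\rho|\rho-t|^{1-k}\big),$$
uniformly in $\rho$ and $y$, with $c_{n,m}\ne0$.

For all other $\rho$, each term of $M_\rho$ continues from the upper half-plane to the disc $|t-\rho_0|<\rho_0/10$, where $s$ has no zero. Cauchy's estimate then gives $M_\rho^{(m)}(t)=O(w_\rho)$ uniformly for small $y$.

Thus every term of
$$0=\sum_\rho y^kM_\rho^{(m)}(\rho_0+iy)$$
is $O(w_\rho)$, and each term with $\rho\ne\rho_0$ tends to zero as $y\downarrow0$. Dominated convergence gives $B_n(\rho_0)=0$, completing the induction.

Consequently, for $\rho>0$, the function $M_\rho$ is holomorphic near $\rho$. Its restriction to the lower half-plane continues term by term to $\operatorname{Re}t>\rho$. This continuation agrees with $M_\rho$ in the upper half-plane near $\rho$, and hence wherever both are defined. By Lemma A.1, the atoms with $r_g=\rho$ form a null series. By subtraction, so do those with $r_g=0$.

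Finally, apply the same argument to $-X$ within each group. This splits the group according to $l_g$. ∎

Lemma B.1, applied to $P-Q$, shows that (c) implies (b) in Theorem 2.2. Integration over $x$ shows that (b) implies (a).

### B.2 Proof of Theorem 2.3

Let $P,Q\in\mathcal D_0$ have the same density. By Lemma B.1 and projection, it suffices to consider a univariate null series with a common tail set and finitely many pairs $(\sigma,\lambda)$. Atoms with the same pair differ only in $\mu$. Hence
$$\sum_{(\sigma,\lambda)}A_{\sigma,\lambda}(y)\,M_{\sigma,\lambda}(iy)=0,\qquad A_{\sigma,\lambda}(y)=\sum_{(\sigma_g,\lambda_g)=(\sigma,\lambda)}a_ge^{i\mu_gy},$$
where $M_{\sigma,\lambda}$ is (3) with $\mu=0$.

As $y\to\infty$, we have $|M_{\sigma,\lambda}(iy)|\asymp y^{-\lambda-1/2}e^{-\sigma y}$. For the lexicographically smallest pair, it follows that $A_{\sigma,\lambda}(y)\to0$. Each of its coefficients
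$$a_g=\lim_{T\to\infty}\frac1T\int_0^TA_{\sigma,\lambda}(y)e^{-i\mu_gy}\,dy$$
is therefore zero. Remove this pair and repeat. ∎

### B.3 Relations Within a Tail Class

**Lemma B.2.** *Let $\mathcal V$ be a linear space of real solutions, on a neighbourhood of $z_0\in\mathbb R^{d+1}$, of a linear second-order elliptic equation with real-analytic coefficients and no zero-order term. Suppose that $\sum_g\gamma(g)g^{-1-1/d}<\infty$. Let $B$ be a sufficiently small closed cube centred at $z_0$, and let $2B$ be its concentric double. Then every linear functional $\Lambda$ on $\mathcal V$ with $|\Lambda v|\le\sup_B|v|$ has the form*
$$\Lambda v=\sum_ga_gv(z_g),$$
*where $z_g\in2B\setminus\operatorname{int}B$, $\sum_g|a_g|\le2$ and $a_g=O(e^{-\gamma(g)})$.*

*Proof.* We use two standard facts.

First, interior analyticity (Morrey and Nirenberg, 1957) and rescaling give
$$|\partial^\kappa v(z)|\le C^{|\kappa|+1}\kappa!\,\eta^{-|\kappa|}\sup_{|z'-z|\le\eta}|v(z')|\tag{9}$$
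for every multi-index $\kappa$ and every ball contained in $2B$.

Second, for a finite positive measure and $n$ integrable functions, there is a positive measure with at most $n$ atoms that gives them the same integrals (Richter, 1957).

Put $m_j=\lceil\gamma(2^{j+2})\rceil+j$ and $\eta_j=C_1m_j2^{-j/d}$, where $C_1$ is a large constant. By hypothesis, $\sum_j\eta_j<\infty$. Start from $B_{j_0}=B$, and obtain $B_{j+1}$ by increasing the half-side of $B_j$ by $\eta_j$. For large $j_0$, all these cubes lie in $2B$. By the maximum principle and the Hahn–Banach theorem, $\Lambda$ is represented by a signed measure $\nu_{j_0}$ on $\partial B$ of norm at most one.

Suppose that $\nu_j$ on $\partial B_j$ has been constructed. Divide the faces of $B_j$ into at most $C\eta_j^{-d}$ flat cells of diameter at most $c\eta_j$. By (9), on each cell every $v\in\mathcal V$ is within $Ce^{-m_j}\sup_{B_{j+1}}|v|$ of a polynomial of degree less than $m_j$. These piecewise polynomials form a space of dimension at most $C(m_j/\eta_j)^d\le2^{j-1}$.

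Apply the second fact to the positive and negative parts of $\nu_j$. This gives a measure $\tilde\nu_j$ on $\partial B_j$ with at most $2^j$ atoms such that $\|\tilde\nu_j\|\le\|\nu_j\|$ and
$$\Big|\int v\,d(\nu_j-\tilde\nu_j)\Big|\le Ce^{-m_j}\|\nu_j\|\sup_{\partial B_{j+1}}|v|,\qquad v\in\mathcal V.$$
For large $j_0$, this error functional is represented by a measure $\nu_{j+1}$ on $\partial B_{j+1}$ with
$$\|\nu_{j+1}\|\le\tfrac12e^{-\gamma(2^{j+2})}\|\nu_j\|.$$

It follows that $\sum_j\tilde\nu_j$ represents $\Lambda$ and has norm at most two. List its atoms in order of $j$. Those of $\tilde\nu_{j+1}$ come before position $2^{j+2}$ and have weights at most $e^{-\gamma(2^{j+2})}$ in absolute value. ∎

**Elliptic equations for the components.** On a sheet (2) with index $\lambda$, we have $M_\theta(t)=\Phi_\lambda(t)/\Phi_\lambda(0)$, where
$$\Phi_\lambda(t)=e^{t'\mu}\int_0^\infty w^{\lambda-1}\exp\Big\{-\frac{\sigma^2}{2w}-\frac w2(\psi-2\beta't-t'\Sigma t)\Big\}dw.$$
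Differentiation and Bessel's equation give
$$\Phi_{\lambda-1}=-\sigma^{-1}\partial_\sigma\Phi_\lambda,\tag{10}$$
$$\partial_\sigma^2\Phi_\lambda+\frac{1-2\lambda}{\sigma}\partial_\sigma\Phi_\lambda+\operatorname{tr}(\Sigma\nabla_\mu^2\Phi_\lambda)+2\beta'\nabla_\mu\Phi_\lambda-\psi\Phi_\lambda=0.\tag{11}$$
Dividing by the positive solution $\Phi_\lambda(0)$ removes the zero-order term. So Lemma B.2 applies in the variables $z=(\mu,\sigma)$, with $d=p$, to the span of the real and imaginary parts of $M_\theta(t)$ for $t\in i\mathbb R^p$.

For $t$ distributions, the lemma also applies in all the variables $(\mu,\Sigma)$. Here $M=e^{t'\mu}k(-t'\Sigma t)$, where $4yk''(y)+4(1+\lambda)k'(y)=k(y)$. Let $D_{ii}=\partial/\partial\Sigma_{ii}$, and let $D_{ij}=\frac12\partial/\partial\Sigma_{ij}$ for $i\ne j$. Then $M$ satisfies the elliptic equation
$$4\sum_{i,j,m,n}\Sigma_{im}\Sigma_{jn}D_{ij}D_{mn}M+4(1+\lambda)\sum_{i,j}\Sigma_{ij}D_{ij}M+\operatorname{tr}(\Sigma\nabla_\mu^2M)=0.$$

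**Proof that (a) implies (c) in Theorem 2.2.** Under (a), every null series satisfies $\nu(\mathcal A)=0$. Parameterize by $z$ either a sheet or the set of all $t$ distributions with a given index.

By (9), if $z$ is close to $z_0$, then $|v(z)-v(z_0)|\le\frac13\sup_B|v|$ for all $v\in\mathcal V$. Lemma B.2, with $\gamma(g)=\log^2(g+1)$, gives
$$f_{\theta(z)}-f_{\theta(z_0)}=\sum_ga_gf_{\theta(z_g)},\qquad\sum_g|a_g|\le\tfrac23.$$
Hence $|1_{\mathcal A}(\theta(z))-1_{\mathcal A}(\theta(z_0))|\le2/3$. So $1_{\mathcal A}$ is locally constant, and therefore constant, on this connected set.

By (10), lowering the index by one acts on $M$ as a real first-order differential operator that does not depend on $t$. By (9) and Lemma B.2, a density of index $\lambda-1$ is thus an absolutely convergent combination of densities in the corresponding sheet of index $\lambda$. The coefficients sum to one, so $1_{\mathcal A}$ has the same value on both sheets. By Remark 1, it is constant on each tail class. ∎

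## Appendix C: Proof of Theorem 2.4

For (b), apply Lemma B.2 on a sheet, with $\Lambda v=v(z_0)$ and with $\gamma(g+1)$ in place of $\gamma(g)$. This gives a nonzero null series. Its positive and negative parts, once normalized, are the required mixing distributions.

For (a), interlace the atoms of two members of $\mathcal D_\gamma$ with the same density. Replacing $\gamma(g)$ by $\gamma(\lceil g/2\rceil)$ preserves the hypotheses, so we have a null series with $|a_g|\le Ce^{-\gamma(g)}$. By Lemma B.1 and projection, we may assume that $p=1$ and that all atoms have tail set $[l,r]$. We may also write $\lambda_g=\lambda_0-n_g$, where $\lambda_0$ is the largest index and the integers $n_g\ge0$ are bounded. We show in three parts that every $a_g$ is zero.

**Part I: a potential that vanishes outside a rectangle.** Identify $(\mu,\sigma)$ with $z=\mu+i\sigma$ in the upper half-plane. With $t_0$ and $\alpha$ as in Appendix A, put $s=\sqrt{\alpha^2+\xi^2}$ for real $\xi\ne0$, and
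$$L=\Delta-\alpha^2-\frac{\lambda_0^2-1/4}{\sigma^2},\qquad v_\xi(z)=e^{i\xi\mu}\sqrt\sigma\,K_{\lambda_0}(\sigma s).$$
Then $Lv_\xi=0$. By (3) and (10), $s^{\lambda_0}M_{\theta_g}(t_0+i\xi)=\Lambda_gv_\xi$, where
$$\Lambda_gv=c(\theta_g)e^{t_0\mu_g}\big[(-\sigma^{-1}\partial_\sigma)^{n_g}(\sigma^{\lambda_0-1/2}v)\big](z_g).$$
Thus $\sum_ga_g\Lambda_gv_\xi=0$.

For $z=(\mu,\sigma)$ and $\tilde z=(\tilde\mu,\tilde\sigma)$, define
$$\Gamma(z,\tilde z)=\frac{\sqrt{\sigma\tilde\sigma}}{2\pi}\int e^{i\xi(\tilde\mu-\mu)}\,I_{|\lambda_0|}\big(s\min(\sigma,\tilde\sigma)\big)\,K_{\lambda_0}\big(s\max(\sigma,\tilde\sigma)\big)\,d\xi.$$
Locally uniformly, the integrand is $O\big((1+|\xi|)^{-1}e^{-|\xi||\sigma-\tilde\sigma|}\big)$. This includes the case $\alpha=0$, because then $\lambda_0<0$. So $\Gamma$ is real, symmetric and locally square integrable. The Wronskian of $I$ and $K$ gives $-L\Gamma(\cdot,\tilde z)=\delta_{\tilde z}$.

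Off the diagonal, $(L_z+L_{\tilde z})\Gamma=0$. By interior elliptic estimates, each derivative of $\Gamma$ is locally bounded by a power of $|z-\tilde z|^{-1}$. Put $u_g(z)=\Lambda_g\Gamma(z,\cdot)$. There is then an integer $b\ge1$ such that, on compact sets and uniformly in $g$,
$$|u_g(z)|+|\nabla u_g(z)|\le C|z-z_g|^{-b}.\tag{12}$$

Take closed rectangles $\Omega_0\subset\operatorname{int}\Omega$ in the upper half-plane, with sides parallel to the axes and with all $z_g\in\Omega_0$. Outside $\Omega_0$, the sum $u=\sum_ga_gu_g$ solves $Lu=0$ and is therefore real-analytic. Below $\Omega_0$,
$$u(z)=\frac{\sqrt\sigma}{2\pi}\int e^{-i\xi\mu}I_{|\lambda_0|}(s\sigma)\sum_ga_g\Lambda_gv_\xi\,d\xi=0.$$
Hence $u=0$ everywhere outside $\Omega_0$.

**Part II: the gradient vanishes almost everywhere.** The function $v_*=\sigma^{\lambda_0+1/2}e^{\alpha\mu}$ is a positive solution of $Lv=0$. Put
$$w_N=\frac1{v_*}\sum_{g\le N}a_gu_g,\qquad F_N=\partial_zw_N.$$
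Away from $z_1,\dots,z_N$, we have $\Delta w_N=-2\nabla\log v_*\cdot\nabla w_N$. Because $w_N$ is real, $|\partial_{\bar z}F_N|\le C|F_N|$ on a neighbourhood of $\Omega$.

We now use the similarity principle (Vekua, 1962). Let $\phi_N$ be the Cauchy transform, over this neighbourhood, of $\partial_{\bar z}F_N/F_N$, with the quotient set to zero where $F_N=0$. Then $|\phi_N|\le C$ uniformly in $N$, and $h_N=e^{-\phi_N}F_N$ is holomorphic away from $z_1,\dots,z_N$. By (12), $h_N$ is meromorphic with at most $bN$ poles, counted with multiplicity.

Because $\gamma(g)/\log g\to\infty$,
$$\sum_{g>N}|a_g|^{1/b}\le Ce^{-\gamma(N)/(2b)}.$$
The function $|z|^{-1}$ is locally integrable in the plane. By (12), $F_N$ therefore converges almost everywhere to a function $F$, and
$$\int_\Omega|F-F_N|^{1/b}\le Ce^{-\gamma(N)/(2b)},\qquad \max_{\partial\Omega}|h_N|\le Ce^{-\gamma(N)/2}.\tag{13}$$
The second bound uses Part I.

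Let $N_m$ be the least $N$ with $\gamma(N)\ge4m$, and define the subsets
$$\mathcal L_m=\{e^{-m-1}<|h_{N_m}|<e^{-m}\},\qquad \mathcal N_m=\{|F-F_{N_m}|>e^{-3m/2}\}$$
of $\Omega$. By (13), the area of $\mathcal N_m$ satisfies $|\mathcal N_m|\le Ce^{-m/(2b)}$. For large $m$, we have $\big|\log|F|+m\big|\le C$ on $\mathcal L_m\setminus\mathcal N_m$. These sets therefore have bounded overlap, and
$$\sum_m|\mathcal L_m|<\infty.\tag{14}$$

Suppose that $F\ne0$ on a set of positive area. Let $m$ be large, and write $h=h_{N_m}$. Then $|h|>e^{-m}$ on a set of area at least $c$, while $|h|<e^{-m-1}$ on $\partial\Omega$. Along each horizontal line meeting that set, $\log|h|$ crosses the interval $(-m-1,-m)$. Hence
$$\int_{\mathcal L_m}|h'/h|\ge c.$$

On the other hand, by the argument principle, $h$ takes each value of modulus greater than $e^{-m-1}$ at most $bN_m$ times in $\Omega$. A change of variables gives
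$$\int_{\mathcal L_m}|h'/h|^2\le2\pi bN_m.$$
By the Cauchy–Schwarz inequality, $|\mathcal L_m|\ge c/N_m$. However,
$$\sum_m\frac1{N_m}\ge\frac12\sum_m\sum_{N\ge N_m}\frac1{N^2}=\frac12\sum_N\frac{\lfloor\gamma(N)/4\rfloor}{N^2}=\infty,$$
which contradicts (14). Thus $F=0$ almost everywhere.

**Part III: recovery of the coefficients.** Fix $z_*\in\Omega_0$, and let $D$ be the disc of radius $\rho$ about $z_*$. For almost every small $\rho$,
$$\sum_g|a_g|\,\big||z_g-z_*|-\rho\big|^{-b}<\infty,$$
as is seen by raising the sum to the power $1/(2b)$ and integrating in $\rho$. For these $\rho$, both $w_N$ and $\nabla w_N$ converge uniformly on $\partial D$. By Part II and Fubini's theorem, for almost every such $\rho$, the limit of $\nabla w_N$ is zero. The limit of $w_N$ on $\partial D$ is then a constant $w_*$.

Green's representation formula, differentiated in $\tilde z$, gives
$$\oint_{\partial D}(u_g\,\partial_nv_\xi-v_\xi\,\partial_nu_g)=1_D(z_g)\,\Lambda_gv_\xi.$$
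Multiplying by $a_g$ and summing,
$$\sum_{z_g\in D}a_g\Lambda_gv_\xi=w_*\oint_{\partial D}(v_*\,\partial_nv_\xi-v_\xi\,\partial_nv_*)=0.$$
Letting $\rho\downarrow0$ shows that the atoms with $z_g=z_*$ form a null series. These atoms differ only in their indices, so there are finitely many of them. By Theorem 2.3, their coefficients vanish. ∎

## References

Aragam, B., C. Dan, E. P. Xing, and P. Ravikumar (2020). Identifiability of nonparametric mixture models and Bayes optimal clustering. *Annals of Statistics 48*, 2277–2302.

Bariletto, N., D. Le, A. Rinaldo, and N. Ho (2026). Convergence rates for latent mixing measures in infinite homoscedastic location-scale mixture models. arXiv:2605.06845.

Bonsall, F. F. (1987). Domination of the supremum of a bounded harmonic function by its supremum over a countable subset. *Proceedings of the Edinburgh Mathematical Society 30*, 471–477.

Browne, R. P. and P. D. McNicholas (2015). A mixture of generalized hyperbolic distributions. *Canadian Journal of Statistics 43*, 176–198. arXiv:1305.1036.

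Ethier, S. N. and T. G. Kurtz (1994). Convergence to Fleming–Viot processes in the weak atomic topology. *Stochastic Processes and their Applications 54*, 1–27.

Ghosal, S. and A. van der Vaart (2017). *Fundamentals of Nonparametric Bayesian Inference*. Cambridge University Press.

Hennig, C. (2010). Methods for merging Gaussian mixture components. *Advances in Data Analysis and Classification 4*, 3–34.

Holzmann, H., A. Munk, and T. Gneiting (2006). Identifiability of finite mixtures of elliptical distributions. *Scandinavian Journal of Statistics 33*, 753–763.

Le, D., N. Bariletto, A. Rinaldo, and N. Ho (2026). Partial differential equation barriers to identifiability in infinite mixture models. arXiv:2608.08597.

Malsiner-Walli, G., S. Frühwirth-Schnatter, and B. Grün (2017). Identifying mixtures of mixtures using Bayesian estimation. *Journal of Computational and Graphical Statistics 26*, 285–295.

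Miller, J. W. (2022). Consistency of mixture models with a prior on the number of components. arXiv:2205.03384.

Morrey, C. B. and L. Nirenberg (1957). On the analyticity of the solutions of linear elliptic systems of partial differential equations. *Communications on Pure and Applied Mathematics 10*, 271–290.

Nguyen, N. N. and X. Nguyen (2026). Identifiability of infinite location-scale Gaussian mixtures. arXiv:2611.29836.

Nguyen, X. (2013). Convergence of latent mixing measures in finite and infinite mixture models. *Annals of Statistics 41*, 370–400.

Richter, H. (1957). Parameterfreie Abschätzung und Realisierung von Erwartungswerten. *Blätter der Deutschen Gesellschaft für Versicherungsmathematik 3*, 147–162.

Sibilev, R. V. (1995). A uniqueness theorem for Wolff–Denjoy series. *Algebra i Analiz 7*(1), 170–199.

Tai, W. M. and B. Aragam (2023). Tight bounds on the hardness of learning simple nonparametric mixtures. In *Proceedings of the 36th Conference on Learning Theory*.

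Teicher, H. (1960). On the mixture of distributions. *Annals of Mathematical Statistics 31*, 55–73.

Vekua, I. N. (1962). *Generalized Analytic Functions*. Pergamon Press.

Watson, G. N. (1944). *A Treatise on the Theory of Bessel Functions*. Cambridge University Press.

Wolff, J. (1921). Sur les séries $\sum A_k/(z-\alpha_k)$. *Comptes Rendus de l'Académie des Sciences, Paris 173*.

Yakowitz, S. J. and J. D. Spragins (1968). On the identifiability of finite mixtures. *Annals of Mathematical Statistics 39*, 209–214.
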